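\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\wt}{wt}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Enc}{\mathsf{Enc}}
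\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Rnd}{\mathsf{Rnd}}
\newcommand{\Scan}{\mathsf{Scan}}

\title{Shallow Generative Models Are As Hard to Learn As Deep Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider learning the pushforward of a standard Gaussian under an unknown ReLU network, where the learner sees only outputs and may return any sampler. Chen, Li and Li proved a quasi-polynomial statistical query lower bound for this problem for networks with one hidden layer and roughly logarithmically many neurons per output.

We show that the one-hidden-layer case is \emph{complete}. With no assumptions, a polynomial-time learner for generators whose output coordinates are sums of \emph{six} ReLUs yields a polynomial-time learner for generators of \emph{any constant depth and polynomial width}. Moreover, every class of distributions sampled by polynomial-size Boolean formulas is equivalent, in both time and samples, to a class of six-neuron generators. With only \emph{two} ReLUs per output, we rule out all polynomial-time learners under the learning parity with noise assumption. All weights are polynomially bounded.

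The main tool is a gadget with which a single hidden layer applies one of two secret permutations, according to a hidden random bit, while revealing neither the bit nor the permutation.
\end{abstract}

\section{Introduction}

A generator is a neural network $F$ that turns a standard Gaussian vector $g$ into a data point $F(g)$. The basic learning problem for generators is to take independent samples of $F(g)$, with both $F$ and the latent vectors hidden, and to produce a sampler for approximately the same distribution. One would like to know which architectures make this problem tractable.

It is natural to proceed one layer at a time. Generators of the form $\relu(Ag+b)$ with $b\ge 0$ can be learned efficiently \cite{WDS19}. With two or more hidden layers and polynomial width, a network can carry out cryptographic computations, and even supervised learning is hard \cite{DV21,CGKM22}. Between these lie networks with one hidden layer. For these, Chen, Li and Li \cite{CLL22} showed that statistical query (SQ) algorithms have complexity $d^{\Omega(\log d/\log\log d)}$ in dimension $d$, when each output coordinate has $O(\log d/\log\log d)$ neurons and the weights are polynomially bounded.

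That result leaves room for a hierarchy of increasingly difficult problems. Its hard distributions are Gaussian in all but one direction. Its exponent is proportional to the number of neurons, so it gives only a polynomial bound for networks of constant size. It also applies only to SQ algorithms. One could still hope that small shallow generators are much easier than wide ones, and that these are much easier than deep ones. We ask whether this hierarchy exists.
\begin{center}
{\it Do depth and width make generative models any harder to learn?}
\end{center}

\subsection{Our Results}

For worst-case polynomial-time learning at constant depth, they do not. Call $F$ an \emph{$S$-neuron generator} if each output coordinate is a signed sum of at most $S$ ReLUs of affine functions of the input, with polynomially bounded weights.

\begin{theorem}[informal, see Theorem~\ref{thm:complete}]\label{thm:informal1}
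Suppose that six-neuron generators can be learned in polynomial time, in total variation or in Wasserstein distance. Then ReLU generators of any constant depth, with polynomial width and weights, can be learned in polynomial time in Wasserstein distance.
\end{theorem}

\noindent This is an unconditional reduction, and it places no restriction on the learner or on the form of its sampler. The six-neuron generators that it uses are very simple. Every output coordinate is a convex function of at most seven latent variables, so it could be fitted by exhaustive search if the latent vectors were visible.

The reduction also runs in both directions for each individual class of distributions.

\begin{theorem}[informal, see Corollary~\ref{cor:classes}]
For every class of distributions sampled by polynomial-size Boolean formulas, there is a class of six-neuron generators whose learning problem is equivalent to it. The equivalence changes the running time polynomially and the number of samples by at most a factor of two.
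\end{theorem}

\noindent Thus a classification of the learnable families of six-neuron generators would also classify the learnable families of formula-samplable distributions. Any gap between statistical and computational sample complexity that occurs for the latter occurs for the former. We also obtain hardness from factoring and from the decisional Diffie--Hellman assumption (Corollary~\ref{cor:prf}).

If one asks only for hardness, then the number of neurons can be reduced further.

\begin{theorem}[informal, see Theorem~\ref{thm:lpn}]
Assume that learning parity with noise (LPN) is hard for some constant noise rate. Then no polynomial-time algorithm learns two-neuron generators, even to total variation distance $0.99$.
\end{theorem}

\noindent These are worst-case results. Our generators use negative biases and exact equalities between weights, so we say nothing about random or smoothed networks. If the weights are normalized to be at most one, the Wasserstein accuracy that our reductions need is inverse polynomial. We do not know whether six is the smallest constant for which Theorem~\ref{thm:informal1} holds.

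\subsection{Our Techniques}

We do not approximate a deep distribution $P$ by a shallow one. We \emph{encode} it, by a shallow generator $F_P$ with two properties. First, a sample of $P$ can be read off from a sample of $F_P$. Second, a sample of $F_P$ can be simulated from a sample of $P$, without knowing $P$. Given these, we simulate a training set, run the shallow learner, and decode the output of its sampler.

For Boolean circuits, such encodings are supplied by Applebaum, Ishai and Kushilevitz \cite{AIK06}. They reduce our task to encoding a map $\phi$ in which every output bit is an unknown function of four hidden random bits. The obvious plan is to use the signs of Gaussians as the hidden bits and to imitate each gate by a small network. This fails because of the bound on the weights, which was also the main obstacle in \cite{CLL22}. A network with polynomial weights must pass between the two values of a gate on a region of inverse-polynomial probability. The learner may take enough samples to see this region, and there the output exposes the inner workings of the gate, which the simulator does not know. In \cite{DV21,CGKM22}, such a region is suppressed using an extra layer. We have no extra layer.

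Our solution rests on the function
\[
(a,u)\ \longmapsto\ \sum_{j=1}^3\relu(a-\theta+u_j),
\]
which we output once for each of polynomially many large thresholds $\theta$. If $a$ is large, these outputs reveal the unordered set $\{u_1,u_2,u_3\}$. If $a\le0$, they all vanish, unless $u$ is exceptionally large. For \emph{every} $a$, including the transition region, they are symmetric in $u$. Now add a copy with $a=\Gamma g$ to a copy with $a=-\Gamma g$, where $\Gamma$ is a large gain and the two copies have different vectors $u$. The resulting six neurons display one of two unordered sets, chosen by the sign of $g$. They depend on $g$ otherwise only through $|g|$.

We write each gate of $\phi$ as a product of permutations of three points, each selected by one hidden bit. We put an independent Gaussian label on each point at each step, and display a permutation as the unordered set of sums of the labels that it matches. An observer can follow the three resulting tracks from beginning to end, and so learns the product. But the labels at each step are exchangeable, so the individual permutations are invisible. The simulation is exact outside a Gaussian tail event.

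For two neurons, we use permutations of two points and make the selecting bits public. This is enough to compute noisy parities. A sampler for noisy parities does not obviously break LPN, so we arrange the parities into an authentication code, for which a good sampler is a forger.

\subsection{Related Work}

\paragraph{Upper bounds.} Wu, Dimakis and Sanghavi \cite{WDS19} learn generators with one ReLU per output and nonnegative biases. Chen, Li, Li and Zhang \cite{CLLZ22} learn certain smoothed generators with polynomial activations. Our results indicate that an algorithm for one hidden layer must use some assumption beyond the number of neurons per output.

\paragraph{Lower bounds.} The closest work is \cite{CLL22}. Its SQ lower bound needs no assumption and applies even to distinguishing the target from a Gaussian. Our targets are visibly non-Gaussian, and the difficulty lies in reproducing them. Cryptographic lower bounds for supervised learning under Gaussian inputs are known with two hidden layers \cite{DV21,CGKM22}, and with one hidden layer and label noise \cite{LZZ24}. They use networks of growing width. In \cite{CLLM22}, local pseudorandom generators are used to build constant-depth generators that fool efficient discriminators. The model of learning to sample, and the use of pseudorandom functions to show that it is hard, are due to Kearns et al.\ \cite{KMRRSS94}. Risteski and Vuong \cite{RV26} use signatures to prove hardness of learning to sample from Ising models. We know of no earlier reduction from learning deep generators to learning generators with one hidden layer.

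\paragraph{Randomized encodings.} The discrete ingredients in this paper are known. Randomized encodings come from \cite{IK00,AIK06}, and width-three permutation programs from \cite{Bar85}. Our relabeling argument is a Gaussian form of Kilian's randomization of permutation programs \cite{Kil88}. Its two-point case corresponds to the local sampler for parity in \cite{Bab87,BL87}. The authentication code in Section~\ref{sec:two}, and the guessing argument used to analyze it, are modeled on \cite{Wat05,KPCJV11}. What is new is the realization of these objects, with negligible simulation error, by a constant number of ReLUs of polynomial weight on Gaussian inputs.

\section{Technical Preliminaries}

\paragraph{Notation.} For a possibly randomized map $A$ and a distribution $P$, we write $A(P)$ for the law of $A(X)$ with $X\sim P$. For $F:\R^d\to\R^{d'}$, let $D_F\triangleq F(\calN(0,\mathrm{Id}_d))$. We write $\dtv$ for total variation distance and $W_1$ for Euclidean Wasserstein-1 distance. To treat both at once, define
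\[
\err(P,Q)\triangleq\min\Pr\big[\|X-Y\|_\infty>1\big],
\]
where the minimum is over couplings of $X\sim P$ and $Y\sim Q$. Then $\err\le\min(\dtv,W_1)$.

\paragraph{Generators.} The first definition below uses the same notion of size as \cite{CLL22}.

\begin{definition}[Shallow generators]
$\calF_S(N)$ is the set of maps $F:\R^d\to\R^{d'}$ with $d,d'\le N$ in which every coordinate is a sum of at most $S$ terms $\pm\relu(\langle w,\cdot\rangle+b)$ with $\|w\|_2,|b|\le N$.
\end{definition}

\begin{definition}[Deep generators]
For $\Delta\ge1$, $\calG_\Delta(n)$ is the set of maps $A_{\Delta+1}\circ\relu\circ A_\Delta\circ\cdots\circ\relu\circ A_1$, where each $A_i$ is affine, with dimensions at most $n$ and coefficients in $[-n,n]$.
\end{definition}

\begin{definition}[Formula samplers]
$\calP_n$ is the set of laws of $f(x)$, where $x\in\bits^n$ is uniform and each output bit of $f:\bits^n\to\bits^n$ has a Boolean formula of size at most $n$. By padding, we regard $\calP_n$ as a subset of $\calP_{n'}$ for $n'\ge n$.
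\end{definition}

\paragraph{Learning.} A learner is a randomized algorithm that receives the size parameters, an accuracy $\epsilon$, and independent samples from the target. Real coordinates are rounded to the nearest multiple of $2^{-p}$, for a precision $p\ge 0$ that the learner chooses and that is at most its running time. The learner outputs a Boolean circuit that samples a distribution $Q$. It has \emph{accuracy $\epsilon$} in a given distance if, for every target in the class, $Q$ is within $\epsilon$ of the target with probability at least $1-\epsilon$. Learning a class of generators means learning their pushforwards.

Accuracy in $\err$ is the weakest of our three requirements. In particular, suppose a learner returns a real-valued model, such as a neural network, that is close to the target in $\dtv$ or $W_1$. Sampling this model to high finite precision gives a circuit that is close in $\err$.

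Our reductions are described using exact Gaussians. Appendix~\ref{app:precision} shows that their rounded outputs can be produced with total variation error $2^{-k}$ at an extra cost polynomial in $k$. We omit this error from the proofs.

\begin{assumption}[LPN, see \cite{BFKL93}]\label{ass:lpn}
There is a constant $\eta\in(0,1/2)$ for which the following holds. Let $s\in\bits^n$ be uniform. No polynomial-time algorithm has non-negligible advantage in distinguishing an oracle for uniform elements of $\bits^{n+1}$ from an oracle for pairs $(A,\langle s,A\rangle+e \bmod 2)$, where $A\in\bits^n$ is uniform and $e\sim\mathrm{Ber}(\eta)$.
\end{assumption}

\paragraph{Facts about circuits.} All gates have fan-in at most two, so a circuit of depth $D$ unfolds into formulas of size $2^{O(D)}$.

\begin{fact}[\cite{Spi71,BCH86}]\label{fact:circuits}
A formula of size $n$ has an equivalent formula of depth $O(\log n)$. Comparison of $n$-bit integers, and the sum and product of $n$ such integers, have circuits of depth $O(\log n)$.
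\end{fact}

\begin{theorem}[{\cite[Section 4]{AIK06}}]\label{thm:aik}
Given formulas for the output bits of a Boolean map $U$, one can construct in polynomial time a map $\widehat U(w,x')$, a randomized circuit $\Sim$ and a circuit $\Rec$ with the following properties. Each output bit of $\widehat U$ depends on at most four input bits. For all $w,x'$, we have $\Rec(\widehat U(w,x'))=U(w)$. For every $w$, the law of $\Sim(U(w))$ is that of $\widehat U(w,x')$ for a uniform bit string $x'$.
\end{theorem}

\section{Completeness of Shallow Generators}

Our main result is the following equivalence.

\begin{theorem}\label{thm:complete}
The following statements are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item $\calF_6(N)$ can be learned to accuracy $\epsilon$ in $\err$ in time $\poly(N,1/\epsilon)$.
\item $\calP_n$ can be learned to accuracy $\epsilon$ in $\dtv$ in time $\poly(n,1/\epsilon)$.
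\item For all $\Delta\ge1$, $\calG_\Delta(n)$ can be learned to accuracy $\epsilon$ in $W_1$ in time $(n\Delta/\epsilon)^{O(\Delta)}$.
\end{enumerate}
\end{theorem}

\noindent It rests on an encoding theorem, which we prove in Section~\ref{sec:construction}. The important point is that the two algorithms do not depend on $P$.

\begin{theorem}\label{thm:embed}
For every $n$ there are $N=\poly(n)$, a randomized algorithm $\Enc$, and a deterministic algorithm $\Dec$ with values in $\bits^n\cup\{\bot\}$, both running in polynomial time uniformly in $n$, with the following property. Every $P\in\calP_n$ has a generator $F_P\in\calF_6(N)$ such that:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item (Simulation) $\dtv(\Enc(P),D_{F_P})\le2^{-n}$.
\item (Robust decoding) $\dtv(\Dec(Q),P)\le\err(Q,D_{F_P})+1/n$ for every distribution $Q$.
\item (Unbiased decoding) For some $\beta\le1/n$, the law $\Dec(D_{F_P})$ is within $2^{-n}$ in $\dtv$ of the mixture $(1-\beta)P+\beta\delta_\bot$. This also holds if the samples are first rounded to a fixed precision.
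\end{enumerate}
\end{theorem}

\noindent We also need to pass from deep networks to formulas, with an error much smaller than the reciprocal of the learner's sample size. Randomized rounding allows this. Let $\Lambda\triangleq n^{3\Delta+4}$. Let $\Rnd$ replace each coordinate $v_i$ of a vector by $2^{-n}\lfloor2^nv_i+\zeta_i\rfloor$, clipped to $[-\Lambda,\Lambda]$, where the $\zeta_i$ are independent and uniform in $[0,1)$. We identify the result with its binary representation. Using the same $\zeta$ for two vectors shows that
\begin{equation}\label{eq:rounding}
\dtv(\Rnd(v),\Rnd(v'))\le2^n\|v-v'\|_1.
\end{equation}

\begin{lemma}\label{lem:discretize}
Let $n\ge\Delta^2$ be a sufficiently large power of two. There is $n'=n^{O(\Delta)}$ such that for every $G\in\calG_\Delta(n)$, some $P\in\calP_{n'}$ satisfies $\dtv(P,\Rnd(D_G))\le2^{-n}$. Moreover, $W_1(\Rnd(D_G),D_G)\le2^{-n/2}$.
\end{lemma}

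\noindent The proof uses standard parallel arithmetic and appears in Appendix~\ref{app:discretize}.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
(a)$\Rightarrow$(b). By padding, assume that $n$ is sufficiently large and at least $4/\epsilon$. Apply $\Enc$ to the samples of $P$ and run the learner from (a) with accuracy $\epsilon/2$. It uses $T=\poly(n)$ samples. By Part 1 of Theorem~\ref{thm:embed}, its input is within $T2^{-n}\le\epsilon/2$ in total variation of a sample from $D_{F_P}^{\otimes T}$. So with probability at least $1-\epsilon$ it returns $Q$ with $\err(Q,D_{F_P})\le\epsilon/2$. Output a circuit for $\Dec(Q)$, with $\bot$ replaced by a fixed string. By Part 2, its distance from $P$ is at most $\epsilon/2+1/n\le\epsilon$.

(b)$\Rightarrow$(c). Increase $n$ to a sufficiently large power of two that is at least $\max(\Delta^2,1/\epsilon)$, and take $P\in\calP_{n'}$ from Lemma~\ref{lem:discretize}. Read the samples of $D_G$ at precision $3n$ and apply $\Rnd$. By \eqref{eq:rounding}, each result is within $2\cdot2^{-n}$ of $P$ in total variation. Run the learner from (b) with accuracy $\epsilon'=\epsilon/(8\Lambda\sqrt n)$. It takes time $n^{O(\Delta)}=2^{O(\sqrt n\log n)}$, so the total error in its input is at most $\epsilon/2$. With probability at least $1-\epsilon$, its hypothesis is therefore within $\epsilon'+2^{-n}$ of $\Rnd(D_G)$ in total variation. Interpret its outputs as points of the cube with coordinates in $[-\Lambda,\Lambda]$, sending malformed strings to the origin. The cube has diameter at most $2\Lambda\sqrt n$, so the Wasserstein error is at most
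\[
2\Lambda\sqrt n\,(\epsilon'+2^{-n})+2^{-n/2}\le\epsilon.
\]

(c)$\Rightarrow$(a). We have $\calF_6(N)\subseteq\calG_1(6N)$ and $\err\le W_1$.
\end{proof}

\noindent The same argument applies to any subclass, and Part 3 of Theorem~\ref{thm:embed} reverses it.

\begin{corollary}\label{cor:classes}
Let $\calC\subseteq\calP_n$. Consider the problems of learning $\calC$ in $\dtv$ and of learning $\{F_P:P\in\calC\}$ in $\err$. A learner for either problem with $k\le2^{n/2}$ samples, time $T$ and accuracy $\epsilon$ gives a learner for the other with at most $2k$ samples, time $\poly(n,T)$ and accuracy $\epsilon+O(1/n)$.
\end{corollary}

\begin{proof}
One direction is the reduction in (a)$\Rightarrow$(b). For the other, apply $\Dec$ to $2k$ samples of $D_{F_P}$. Up to total variation $2k2^{-n}$, the results are independent draws from $(1-\beta)P+\beta\delta_\bot$. By Markov's inequality, more than $k$ of them equal $\bot$ with probability at most $2/n$. The others are independent draws from $P$. Give $k$ of them to the learner for $\calC$, obtain $Q$, and output a circuit for $\Enc(Q)$ rounded to the nearest integer point. By Part 1, $\dtv(\Enc(Q),D_{F_P})\le\dtv(Q,P)+2^{-n}$, and rounding moves each coordinate by less than $1$.
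\end{proof}

\begin{corollary}\label{cor:prf}
Suppose there is a pseudorandom function family $h_\kappa:\bits^n\to\bits^n$ whose members have polynomial-size formulas. Then no polynomial-time algorithm learns $\calF_6(N)$ to accuracy $0.99$ in $\err$.
\end{corollary}

\begin{proof}
We follow \cite{KMRRSS94}. The law $P$ of $(x,h_\kappa(x))$ for uniform $x$ lies in $\calP_{\poly(n)}$. Given an oracle for $h_\kappa$, the reduction above produces, with probability $0.01-o(1)$, a sampler within $0.99+o(1)$ of $P$ in total variation. A draw $(x,y)$ from such a sampler satisfies $y=h_\kappa(x)$, with $x$ not previously queried, with probability at least $0.01-o(1)$. One more query tests this event. For a truly random function its probability is at most $2^{-n}$.
\end{proof}

\noindent Such families exist under the decisional Diffie--Hellman assumption, or if factoring Blum integers is hard \cite{NR04}.

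\begin{remark}
The reduction does not require the shallow target to be singular. It also works with the smooth, full-support distribution $D_{N\cdot F_P}\star\calN(0,\mathrm{Id})$: let $\Enc$ multiply by $N$ and add the noise, and let $\Dec$ first divide by $N$. This adds $2^{-\Omega(N^2)}$ to the error in Part 2.
\end{remark}

\section{Six-Neuron Construction}\label{sec:construction}

This section proves Theorem~\ref{thm:embed}.

\subsection{From Formulas to Permutations}

We first put all of $\calP_n$ into a form where the wiring is public and only the gates are secret.

\begin{lemma}\label{lem:local}
Given $n$, one can compute in polynomial time integers $r,q$, tuples $I_1,\dots,I_q\in[r]^4$, and circuits $\Sim,\Rec$ with the following property. For every $P\in\calP_n$ there are $\phi_1,\dots,\phi_q:\bits^4\to\bits$ such that the law $\widehat P$ of $\phi(x)\triangleq(\phi_c(x_{I_c}))_{c\in[q]}$, for uniform $x\in\bits^r$, satisfies
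\[
\Sim(P)=\widehat P\qquad\text{and}\qquad\Rec(\widehat P)=P.
\]
\end{lemma}

\begin{proof}
By Fact~\ref{fact:circuits}, every formula of size $n$ can be laid out on a fixed complete binary tree of depth $O(\log n)$, with a variable at each leaf and a binary gate at each internal node. Describe each gate by its four-bit truth table, and each leaf by an indicator vector of length $n$. Given its description, a gate can be evaluated in constant depth and a leaf in depth $O(\log n)$. Using $n$ such trees, we get an explicit map $U(s,w)$ with polynomial-size formulas such that each $P\in\calP_n$ is the law of $U(s,w)$, for some fixed description $s$ and uniform $w\in\bits^n$.

Apply Theorem~\ref{thm:aik} to $U$. Set $x=(w,x')$ and $\phi(x)=\widehat U((s,w),x')$. The positions of $x$ read by each output bit do not depend on $s$. We pad them to a tuple of length four.
\end{proof}

\noindent Next we write each gate as a permutation program, as in \cite{Bar85}. Fix $L\triangleq128$.

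\begin{lemma}\label{lem:program}
For every $\psi:\bits^4\to\bits$ there are permutations $\pi_{\ell,b}$ of $\Z_3$, for $\ell\in[L]$ and $b\in\bits$, with the following property. If $(b_1,\dots,b_L)$ consists of $32$ repetitions of $w\in\bits^4$, then $\pi_{L,b_L}\circ\cdots\circ\pi_{1,b_1}$ is the shift $j\mapsto j-\psi(w)$.
\end{lemma}

\begin{proof}
Let $\chi_T(w)=\prod_{i\in T}(-1)^{w_i}$. Since $2$ is invertible in $\Z_3$, we can write $-\psi=\sum_{T\subseteq[4]}\alpha_T\chi_T$ with $\alpha_T\in\Z_3$. Use eight steps for each of the $16$ sets $T$. A step that reads $w_i$ multiplies by $(-1)^{w_i}$ if $i\in T$, and by $1$ otherwise. The fourth step then also adds $\alpha_T$. The eight steps send $j$ to $\chi_T(w)(\chi_T(w)j+\alpha_T)=j+\alpha_T\chi_T(w)$.
\end{proof}

\subsection{Scan Gadget}

Suppose that our generator has $d$ latent coordinates. We use the integer parameters
\begin{equation}\label{eq:params}
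\lambda\triangleq d+n,\qquad M\triangleq10^4\lambda^2,\qquad K\triangleq2\lambda M,\qquad\Gamma\triangleq100\lambda^2K,\qquad B\triangleq2\lambda\Gamma.
\end{equation}
Let $\calB$ be the event that every latent coordinate has absolute value at most $\lambda$. We will always have $\lambda\ge4$, so
\begin{equation}\label{eq:tail}
\Pr[\neg\calB]\le2de^{-\lambda^2/2}\le2^{-\lambda}.
\end{equation}

\begin{definition}[Scans]
For $a\in\R$ and $u\in\R^k$, let
\[
\Scan(a,u)\triangleq\Big(\sum_{j=1}^k\relu(a-\theta+u_j)\Big)_{\theta=K,K+1,\dots,B}.
\]
\end{definition}

\noindent If $a$ and $u$ are affine in the latent vector, each coordinate of a scan uses $k$ neurons.

\begin{lemma}\label{lem:scan}
Let $k\le3$ and $\|u\|_\infty\le K$.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item (Symmetry) For every $a$, $\Scan(a,u)$ is unchanged by permuting the entries of $u$.
\item (Off) If $a\le0$, then $\Scan(a,u)=0$.
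\item (On) Suppose $2K\le a\le B-K$. Given $a$ and $\Scan(a,u)$, each with entrywise error at most $1$, one can efficiently compute the sorted entries of $u$ with error at most $11$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is clear. Part 2 holds because $a-\theta+u_j\le-K+K=0$.

For Part 3, sort the entries so that $u_1\ge\dots\ge u_k$, and put $S_i=u_1+\dots+u_i$. The function
\[
H_i(t)\triangleq\sum_{j=1}^k\relu(t+u_j)-it
\]
is $3$-Lipschitz. It is at least $S_i$ everywhere, and it equals $S_i$ at $t=-u_i\in[-K,K]$. The points $a-\theta$ have spacing $1$ and run from $a-B\le-K$ to $a-K\ge K$. Hence $\min_\theta H_i(a-\theta)\in[S_i,S_i+3/2]$. Computing this minimum from the inexact data adds an error of at most $1+i\le4$. So we know each $S_i$ to within $5.5$, and each $u_i=S_i-S_{i-1}$ to within $11$.
\end{proof}

\subsection{The Generator and Its Simulation}

Fix $P\in\calP_n$ and take $\phi$ from Lemma~\ref{lem:local}. For $c\in[q]$, let $\pi_{c,\ell,b}$ be the program for $\phi_c$ from Lemma~\ref{lem:program}. Let $i(c,\ell)\in[r]$ be the position of $x$ that it reads at step $\ell$. These positions do not depend on $P$.

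The latent vector consists of $g\in\R^r$ and of $z_{c,\ell}\in\R^{\Z_3}$ for $c\in[q]$ and $0\le\ell\le L$. Thus $d=r+3q(L+1)$. Define \emph{bits}, \emph{magnitudes} and \emph{labels} by
\[
x_i\triangleq\mathbf 1[g_i>0],\qquad a_i\triangleq\Gamma|g_i|,\qquad Z_{c,\ell}\triangleq Mz_{c,\ell}.
\]
For $\ell\in[L]$ and $b\in\bits$, define the linear forms
\[
u^b_{c,\ell}(j)\triangleq Z_{c,\ell-1}(j)+Z_{c,\ell}(\pi_{c,\ell,b}(j)),\qquad j\in\Z_3.
\]
The generator $F_P$ has the following outputs, for all $c\in[q]$:
\begin{enumerate}[label=(O\arabic*),leftmargin=*,itemsep=0pt]
\item $\relu(\Gamma g_i)+\relu(-\Gamma g_i)$, for $i\in[r]$;
\item $\Scan(2K,Z_{c,\ell})$, for $0\le\ell\le L$;
\item $\Scan(\Gamma g_{i(c,\ell)},u^1_{c,\ell})+\Scan(-\Gamma g_{i(c,\ell)},u^0_{c,\ell})$, for $\ell\in[L]$;
\item $\relu(K+Z_{c,0}(0))$;
\item $\relu(K+Z_{c,L}(0))$.
\end{enumerate}
The outputs (O1) do not involve $c$ and are listed only once. Every coordinate is a sum of at most six ReLUs and depends on at most seven latent variables. The dimensions, weight norms and biases are at most $N\triangleq2dB=\poly(n)$. Hence $F_P\in\calF_6(N)$.

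We now change variables so that the programs disappear. Let $\tau_{c,0}$ be the identity, and set
\[
\tau_{c,\ell}\triangleq\pi_{c,\ell,x_{i(c,\ell)}}\circ\tau_{c,\ell-1},\qquad Z'_{c,\ell}(j)\triangleq Z_{c,\ell}(\tau_{c,\ell}(j)),\qquad\omega\triangleq(a,Z').
\]
We call $Z'_{c,0}(j),\dots,Z'_{c,L}(j)$ the $j$th \emph{track} of program $c$. The event $\calB$ is determined by $\omega$.

For $y\in\bits^q$, let $E(y;\omega)$ be the vector whose five groups of coordinates, indexed as in (O1)--(O5), are
\begin{equation}\label{eq:E}
\begin{gathered}
a_i,\qquad\Scan(2K,Z'_{c,\ell}),\qquad\Scan(a_{i(c,\ell)},Z'_{c,\ell-1}+Z'_{c,\ell}),\\
\relu(K+Z'_{c,0}(0)),\qquad\relu(K+Z'_{c,L}(y_c)).
\end{gathered}
\end{equation}
The map $E$ does not depend on $P$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:simulate}
The string $x$ is uniform, and $x$, $a$ and $Z'$ are independent. The entries of $Z'$ are independent with law $\calN(0,M^2)$. On the event $\calB$,
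\[
F_P(g,z)=E(\phi(x);\omega).
\]
\end{lemma}

\begin{proof}
Conditioned on $g$, the vector $Z'$ is a fixed permutation of the coordinates of $Z$. So it has the law of $Z$ and is independent of $g$. The signs of $g$ are uniform and independent of its magnitudes. This proves the distributional claims.

The first groups of coordinates agree by definition. The second groups agree by Part 1 of Lemma~\ref{lem:scan}.

For the third, let $i=i(c,\ell)$. On $\calB$ all labels are at most $K/2$ in absolute value, so $\|u^b_{c,\ell}\|_\infty\le K$ for both $b$. By Part 2 of Lemma~\ref{lem:scan}, the summand of (O3) with $b\ne x_i$ vanishes. What remains is $\Scan(a_i,u^{x_i}_{c,\ell})$. Moreover,
\[
u^{x_i}_{c,\ell}(\tau_{c,\ell-1}(j))=Z_{c,\ell-1}(\tau_{c,\ell-1}(j))+Z_{c,\ell}(\tau_{c,\ell}(j))=Z'_{c,\ell-1}(j)+Z'_{c,\ell}(j).
\]
So the third groups agree, again by symmetry. Note that this step needs no lower bound on $|g_i|$.

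The fourth groups agree because $\tau_{c,0}$ is the identity. Finally, $\tau_{c,L}$ is the shift $j\mapsto j-y_c$, where $y=\phi(x)$. Hence $Z'_{c,L}(y_c)=Z_{c,L}(0)$, and the fifth groups agree.
\end{proof}

\subsection{Robust Decoding}

The following procedure $\Dec_0$ recovers $y$ from an approximation to $E(y;\omega)$.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item If some coordinate in group (O1) is below $2K+1$, return $\bot$.
\item Apply the estimator of Lemma~\ref{lem:scan} to every scan in (O2) and (O3). For each $c\in[q]$ and $\ell\in[L]$, form the nine \emph{candidates} obtained by adding an estimated label at step $\ell-1$ to an estimated label at step $\ell$. If two of these nine are within $70$ of each other, return $\bot$.
\item Assign each of the three estimates from (O3) to its nearest candidate, and join the two labels that form this candidate.
\item Subtract $K$ from (O4) and (O5), and mark the nearest estimated labels at steps $0$ and $L$ respectively. Set the $c$th output bit to $0$ if the two marked labels are connected, and to $1$ otherwise.
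\end{enumerate}

Call $\omega$ \emph{generic} if $\calB$ holds, every $a_i$ is at least $2K+2$, and for all $c,\ell$ the nine sums $Z'_{c,\ell-1}(j)+Z'_{c,\ell}(j')$ are pairwise more than $114$ apart.

\begin{lemma}\label{lem:decode}
Suppose that $\calB$ holds and $\|v-E(y;\omega)\|_\infty\le1$. Then $\Dec_0(v)\in\{y,\bot\}$. If $\omega$ is generic, then $\Dec_0(v)=y$.
\end{lemma}

\begin{proof}
Suppose that Steps 1 and 2 do not return $\bot$. Then $2K\le a_i\le\lambda\Gamma\le B-K$ for all $i$, so Part 3 of Lemma~\ref{lem:scan} applies to every scan. Each candidate is therefore within $22$ of the corresponding true sum. Each estimate from (O3) is within $11$ of the sum along one track. It is thus within $33$ of the correct candidate and more than $37$ from every other candidate. So Step 3 reconstructs the three tracks.

The test in Step 2 also forces the estimated labels at each step to be more than $70$ apart. The values used in Step 4 are within $12$ of the estimates of $Z'_{c,0}(0)$ and $Z'_{c,L}(y_c)$, so these two labels are marked. They lie on the same track exactly when $y_c=0$.

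If $\omega$ is generic, then Step 1 passes. The candidates are then more than $114-44=70$ apart, so Step 2 passes as well.
\end{proof}

\begin{lemma}\label{lem:generic}
$\omega$ is generic with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
We have $\Pr[a_i<2K+2]\le3K/\Gamma$. The difference of two of the nine sums is a centered Gaussian of variance at least $2M^2$, so it lies in $[-114,114]$ with probability at most $65/M$. There are $36qL\le12d$ such differences. By \eqref{eq:params} and \eqref{eq:tail}, the failure probability is at most
\[
2^{-\lambda}+\frac{3dK}{\Gamma}+\frac{780d}{M}\le2^{-\lambda}+\frac{0.11}{\lambda}\le\frac1n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:embed}}

\begin{proof}
On input $w$, let $\Enc$ draw $y\sim\Sim(w)$ and an independent $\omega$, and return $E(y;\omega)$. By Lemma~\ref{lem:simulate}, the law of $\omega$ does not depend on $P$. Let $\Dec\triangleq\Rec\circ\Dec_0$, with $\Rec(\bot)=\bot$.

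\emph{Part 1.} By Lemmas~\ref{lem:local} and~\ref{lem:simulate}, $\Enc(P)$ is the law of $E(\phi(x);\omega)$. This vector equals $F_P(g,z)$ on $\calB$, so \eqref{eq:tail} gives the claim.

\emph{Part 2.} Couple $V\sim Q$ with the latent vector so that $\|V-F_P(g,z)\|_\infty\le1$ except with probability $\err(Q,D_{F_P})$. If this inequality holds and $\omega$ is generic, then Lemmas~\ref{lem:simulate} and~\ref{lem:decode} give $\Dec(V)=\Rec(\phi(x))$. The right-hand side has law $P$. Now apply Lemma~\ref{lem:generic}.

\emph{Part 3.} The decision to return $\bot$ does not read the fifth group in \eqref{eq:E}, and only that group depends on $y$. So whether $\Dec_0(E(y;\omega))=\bot$ is determined by $\omega$. This event is independent of $x$, and it has probability $\beta\le1/n$ by Lemmas~\ref{lem:decode} and~\ref{lem:generic}. On $\calB$, the value $\Dec(F_P(g,z))$ is $\bot$ when this event occurs and is $\Rec(\phi(x))$ otherwise. Rounding acts on each coordinate separately and moves it by at most $1/2$, so the same argument applies to rounded samples.
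\end{proof}

\section{Hardness With Two Neurons}\label{sec:two}

\begin{theorem}\label{thm:lpn}
Fix $\eta\in(0,1/2)$. There is $N=\poly(n)$ such that the following holds for large $n$. A learner for $\calF_2(N)$ with accuracy $0.99$ in $\err$ and running time $T\le2^{n/100}$ gives a distinguisher for LPN with dimension $n$ and noise rate $\eta$ that has running time $\poly(n,T)$ and advantage $\Omega(1/(n^2T))$. In particular, under Assumption~\ref{ass:lpn} there is no such learner with polynomial running time.
\end{theorem}

\subsection{The Generator}

Let $J\triangleq n^3$ and $R\triangleq n^7$. A \emph{key} $\kappa$ consists of $c\in\bits^R$ and vectors $s_{i,b}\in\bits^n$ for $i\in[n]$ and $b\in\bits$. An \emph{input} $x=(m,A)$ consists of a \emph{message} $m\in\bits^n$ and vectors $A_{\rho,i}\in\bits^n$ for $\rho\in[R]$ and $i\in[n]$. With sums of bits taken modulo $2$, define $f(x)\in\bits^R$ by
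\[
f_\rho(x)\triangleq c_\rho+\sum_{i=1}^n\langle s_{i,m_i},A_{\rho,i}\rangle.
\]
Call a pair $(x,y)$ \emph{valid} if $\sum_{\rho}(-1)^{y_\rho+f_\rho(x)}\ge R/(4J)$.

For each $\rho$ we build a separate graph. Every edge $e$ has a weight $\wt(e)\in\bits$, and is \emph{active} when a specified bit of $x$ takes a specified value. The vertices are $v_0,\dots,v_n$ and $w_{i,b,j}$ for $i,j\in[n]$ and $b\in\bits$. Write $w_{i,b,0}\triangleq v_{i-1}$. The edges are as follows.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item For each $\alpha\in\bits$, an edge joins $w_{i,b,j-1}$ to $w_{i,b,j}$. It is active when $A_{\rho,i}(j)=\alpha$, and its weight is $\alpha\, s_{i,b}(j)$.
\item An edge joins $w_{i,b,n}$ to $v_i$. It is active when $m_i=b$. Its weight is $c_\rho$ if $i=n$, and $0$ otherwise.
\end{itemize}
Only the weights depend on the key. For every $x$, the active edges form a spanning tree. Let $\wt_x(v)$ be the weight modulo $2$ of the tree path from $v_0$ to $v$. Then $\wt_x(v_n)=f_\rho(x)$.

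The latent vector has a coordinate $g_k$ for each bit of $x$, a coordinate $z_v$ for each vertex of each graph, and a coordinate $\xi_\rho$ for each graph. Let $d$ be its dimension, and take the parameters from \eqref{eq:params}. As before, set $x_k=\mathbf 1[g_k>0]$ and $Z_v=Mz_v$. The generator $F_\kappa$ has the following outputs:
\begin{enumerate}[label=(T\arabic*),leftmargin=*,itemsep=0pt]
\item all $\Gamma g_k$, all $|Z_v|$, and $Z_{v_0}$ for each graph;
\item $\Scan((2b-1)\Gamma g_k,(u_e,-u_e))$ for each edge $e=vw$, where $e$ is active when $x_k=b$, and $u_e\triangleq Z_v+(-1)^{\wt(e)}Z_w$;
\item $Y_\rho\triangleq Z_{v_n}+JM\xi_\rho$ for each graph $\rho$.
\end{enumerate}
A linear form and its absolute value each use two neurons. So $F_\kappa\in\calF_2(N)$ for some $N=\poly(n)$.

Put $Z'_v\triangleq(-1)^{\wt_x(v)}Z_v$. Conditioning on $g$ shows that $Z'$ has the law of $Z$ and is independent of $(g,\xi)$. For an active edge, $u_e=\pm(Z'_v+Z'_w)$, and the sign does not affect the scan. On $\calB$, the scan of every inactive edge is zero. Therefore, on $\calB$, the outputs (T1) and (T2) are a function of $(g,Z')$ that does not depend on the key. The remaining outputs are
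\begin{equation}\label{eq:Y}
Y_\rho=JM\big(\xi_\rho+(-1)^{f_\rho(x)}\mu_\rho\big),\qquad\text{where }\mu_\rho\triangleq Z'_{v_n}/(JM)\text{ in graph }\rho.
\end{equation}

\subsection{Simulation and Decoding}

An \emph{example} is a pair $(x,f(x)+e)$ with $x$ uniform and $e\sim\mathrm{Ber}(\eta)^R$. We call its second part the \emph{tag}.

\begin{lemma}\label{lem:sim2}
A polynomial-time algorithm that does not know the key converts an example into a vector whose law is within $2^{-n}$ of $D_{F_\kappa}$ in total variation.
\end{lemma}

\begin{proof}
Given $(x,y)$, draw $g$ conditioned on having signs $x$, draw $Z'$, and compute (T1) and (T2) by the function just described. For each $\rho$, draw $t_\rho$ from the law of $|\calN(\mu_\rho,1)|$. Output $Y_\rho=JMt_\rho\sigma_\rho$, where $\sigma_\rho$ is an independently drawn sign with mean
\[
(-1)^{y_\rho}\tanh(\mu_\rho t_\rho)/(1-2\eta).
\]
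Abort if this number is not in $[-1,1]$. Except with probability $e^{-\Omega(n^2)}$, we have $|\mu_\rho|\le n/J$ and $t_\rho\le n$ for all $\rho$. In that case $|\mu_\rho t_\rho|\le1/n$ and there is no abort.

After averaging over $e$, the signs are conditionally independent with means $(-1)^{f_\rho(x)}\tanh(\mu_\rho t_\rho)$. This agrees with \eqref{eq:Y}. Indeed, the absolute value of a draw from $\calN(\nu,1)$ has a law that depends only on $|\nu|$, and given that it equals $t$, the sign has mean $\tanh(\nu t)$. The total error is at most $e^{-\Omega(n^2)}+\Pr[\neg\calB]\le2^{-n}$.
\end{proof}

\begin{lemma}\label{lem:dec2}
There is a polynomial-time decoder, independent of the key, with the following property. With probability $1-o(1)$ over the latent vector, it maps every point within $\ell_\infty$ distance $1$ of $F_\kappa(g,z,\xi)$ to a valid pair $(x,y)$, where $x$ is the sign pattern of $g$.
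\end{lemma}

\begin{proof}
With probability $1-O(1/\lambda)$, the event $\calB$ holds and we have $\Gamma|g_k|\ge2K$, $|Z_v|\ge14$ and $|Y_\rho|\ge2$ for all $k,v,\rho$. Assume this. The decoder reads off $x$, and hence the active edges.

For an active edge $vw$, Lemma~\ref{lem:scan} and (T1) give the quantity $|Z'_v|+|Z'_w|-|Z'_v+Z'_w|$ with error at most $13$. This quantity is $0$ if $Z'_v$ and $Z'_w$ have the same sign, and at least $28$ otherwise. Starting from $Z'_{v_0}=Z_{v_0}$, the decoder therefore finds the sign of $Z'_{v_n}$ in each graph. It defines $y_\rho$ by $(-1)^{y_\rho}=\sgn(Y_\rho)\sgn(Z'_{v_n})$. Then
\[
(-1)^{y_\rho+f_\rho(x)}=\sgn(z_{v_n}+J\xi_\rho)\sgn(z_{v_n}).
\]
Without any conditioning, the right-hand sides are independent across $\rho$, with mean $\frac2\pi\arctan(1/J)\ge1/(2J)$. By Hoeffding's inequality, their sum is below $R/(4J)$ with probability at most $e^{-R/(32J^2)}=e^{-n/32}$.
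\end{proof}

\subsection{Proof of Theorem~\ref{thm:lpn}}

\begin{proof}
Let $t\triangleq\lceil\log_2(nT)\rceil\le n$. The \emph{prefix} of an input is the first $t$ bits of its message. Consider the following experiment. Draw a uniform key and $T$ examples. Convert them by Lemma~\ref{lem:sim2} and run the learner for at most $T$ steps. Draw one point from its hypothesis $Q$, and decode it by Lemma~\ref{lem:dec2}. Say that the experiment \emph{forges} if the resulting pair is valid and its prefix differs from the prefixes of all $T$ examples.

With probability at least $0.01-T2^{-n}$, we have $\err(Q,D_{F_\kappa})\le0.99$. Condition on the key, the examples and such a $Q$. A draw from $Q$ can be coupled with a fresh latent vector so that it is within distance $1$ of $F_\kappa(g,z,\xi)$ with probability at least $0.01$. The prefix of the fresh input is uniform, so it repeats an earlier one with probability at most $T2^{-t}\le1/n$. By Lemma~\ref{lem:dec2}, the experiment forges with probability at least $10^{-4}-o(1)\ge10^{-5}$.

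Now draw an independent uniform $m^*\in\bits^t$. \emph{Accept} if the experiment forges and the forged prefix is $m^*$. Define the \emph{level} of an example to be the least $i\le t$ with $m_i\ne m^*_i$, or $\infty$ if there is none. In hybrid $h\in\{0,\dots,t\}$, replace the tags of all examples of level at most $h$ by independent uniform strings. Let $p_h$ be the probability of acceptance in hybrid $h$.

Hybrid $0$ is the original experiment, so $p_0\ge10^{-5}2^{-t}$. Acceptance requires that no example have level $\infty$. In hybrid $t$, conditioned on this, all tags are uniform, so the decoded pair $(x,y)$ and the vectors $s_{i,b}$ are jointly independent of $c$. Then $y+f(x)$ is uniform, and Hoeffding's inequality gives $p_t\le e^{-n/32}$.

The distinguisher picks $h\in[t]$ uniformly. It draws $m^*$, the messages of the examples, and the whole key except for $s_{h,1-m^*_h}$, whose role is played by the oracle's secret. It treats the examples as follows.
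\begin{itemize}[leftmargin=*,itemsep=0pt]
\item An example of level less than $h$ gets a uniform $A$ and a uniform tag.
\item An example of level greater than $h$ has $m_h=m^*_h$, so it can be generated from the known part of the key.
\item For an example of level $h$, the distinguisher calls the oracle once for each $\rho$ and obtains $(A_{\rho,h},\ell_\rho)$. It draws the other $A_{\rho,i}$ uniformly, and sets bit $\rho$ of the tag to $\ell_\rho+c_\rho+\sum_{i\ne h}\langle s_{i,m_i},A_{\rho,i}\rangle$.
\end{itemize}
The acceptance test evaluates $f$ only at an input with prefix $m^*$, so it does not need the missing vector either. With an LPN oracle this is hybrid $h-1$, and with a uniform oracle it is hybrid $h$. The advantage is therefore
\[
\frac{p_0-p_t}{t}\ge\frac1n\Big(\frac{10^{-5}}{2nT}-e^{-n/32}\Big)=\Omega\Big(\frac1{n^2T}\Big).\qedhere
\]
\end{proof}

\appendix

\section{Deferred Proofs}

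\subsection{Proof of Lemma~\ref{lem:discretize}}\label{app:discretize}

\begin{proof}
Each affine layer satisfies $\|A_i(v)\|_\infty\le n^3\max(1,\|v\|_\infty)$. Hence $\|G(g)\|_\infty\le n^{3\Delta+3}\max(1,\|g\|_\infty)$. In particular, when $\|g\|_\infty\le n$, the values at all layers lie in $[-\Lambda,\Lambda]$. Since $\Lambda=2^{O(\sqrt n\log n)}$,
\[
W_1(\Rnd(D_G),D_G)\le\sqrt n\,2^{-n}+\sqrt n\,\Lambda\cdot\mathbb E\big[\|g\|_\infty\mathbf 1[\|g\|_\infty>n]\big]\le2^{-n/2}.
\]
It remains to sample $\Rnd(D_G)$, up to error $2^{-n}$, by a circuit of depth $O(\Delta\log n)$ on $\poly(n)$ uniform bits. The circuit may depend arbitrarily on $G$. Let $h\triangleq2^{-n^3}$.

\emph{Sampling a Gaussian coordinate.} Draw $t$ uniformly from $h\Z\cap[-n,n)$, a set whose size is a power of two. Accept it with a dyadic probability $\alpha(t)$ satisfying $|\alpha(t)-e^{-t^2/2}|\le h$. To compute $\alpha$, use the first $n^3$ terms of the exponential series, with coefficients rounded to $\poly(n)$ bits, and clip the result to $[0,1]$. The truncation error is at most $(e/(2n))^{n^3}\le h/2$. By Fact~\ref{fact:circuits}, one trial takes depth $O(\log n)$.

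Since $e^{-s^2/2}$ is $1$-Lipschitz,
\[
\sum_t\Big|h\alpha(t)-\int_t^{t+h}e^{-s^2/2}\,\mathrm ds\Big|\le4nh.
\]
So a trial accepts with probability at least $1/n$, and an accepted value is within $e^{-\Omega(n^2)}$ in total variation of $h\lfloor g_i/h\rfloor$. Run $n^3$ trials in parallel and select the first accepted value, again in depth $O(\log n)$. Doing this for each coordinate gives a vector $\tilde g$ that can be coupled with $g$ so that $\|\tilde g-g\|_\infty\le h$ and $\|g\|_\infty\le n$, except with probability $e^{-\Omega(n^2)}$.

\emph{Evaluating the network.} Round the coefficients of $G$ toward zero to multiples of $h$, and evaluate the rounded network exactly on $\tilde g$. All numbers have $O(\Delta n^3)$ bits, so each layer takes depth $O(\log n)$ by Fact~\ref{fact:circuits}. Under the coupling, a layer turns an $\ell_\infty$ error of $\delta$ into one of at most $n^2\delta+h(n\Lambda+1)$. The final error is thus at most $hn^{O(\Delta)}$.

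Finally, apply $\Rnd$ with each $\zeta_i$ truncated to $n^3$ bits. This takes depth $O(\log n)$. As in \eqref{eq:rounding}, the total variation error is at most $e^{-\Omega(n^2)}+2^nhn^{O(\Delta)}\le2^{-n}$.
\end{proof}

\subsection{Finite Precision}\label{app:precision}

For fixed $y$, each coordinate of \eqref{eq:E} is a continuous, piecewise affine function of a standard Gaussian vector. It has $O(1)$ pieces, with integer coefficients of size $\poly(N)$. A constant piece takes an integer value, which is at distance $2^{-p-1}$ from every rounding boundary. A nonconstant piece agrees with a Gaussian random variable of variance at least $1$, which lies within $\delta$ of a rounding boundary with probability $O(2^p\delta)$.

Take $\delta=2^{-p-k}/(CN)$ for a large constant $C$. Except with probability $2^{-k-1}$, no coordinate is within $\delta$ of a boundary. In that case, knowing the Gaussians to $p+k+O(\log N)$ bits determines the rounded output. These bits can be sampled with total variation error $2^{-k-1}$ in time $\poly(N,p,k)$.

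The same reasoning applies in Lemma~\ref{lem:sim2} to (T1), (T2) and the magnitudes $JMt_\rho$. The means of the signs $\sigma_\rho$ can be computed to error $2^{-k}/R$ in time $\poly(N,k)$.

\end{document}
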